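# SHARP NONLOCAL LYUSTERNIK ESTIMATES AT ALMOST ALL LEVELS FOR SLIDING MODES WITH ONE CONSTRAINT OR WITH A BRACKET CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonlocal Lyusternik estimate for a control system with sliding modes requires a surjective derivative. We find what remains of it without this requirement. The initial state is fixed and the modes are bounded and Lipschitz. Either there is one terminal constraint, or the whole terminal state is prescribed and the modes are smooth and bracket generating near the terminal time. Then, for almost every level, every sliding control with a small residual $\delta$ lies within $L(\log^*1/\delta)^{-1/\max(p,2)}$ of the level set in $L_p$, $1\le p<\infty$, where $\log^*$ is the inverse of the tower function. (For $p>1$ the corrected weights may be negative, as in the original estimate.) In a weak-\* metric the bound is $L/\log(1/\delta)$. In the class of $C^\infty$ systems neither order can be improved, and no modulus tending to zero works in $L_\infty$.

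**Key words:** level set, distance estimate, sliding modes, weak-\* topology, tower function.

## 1. COVERING OUTSIDE A SMALL SET OF VALUES

We study, on the interval $[0,1]$, the system with sliding modes

$$\dot x=\sum_1^N\alpha^i(t)f_i(x,t),\qquad x(0)=x_0\in\mathbb R^m,\qquad \sum_1^N\alpha^i(t)=1, \tag{1}$$

and the operator $F(\alpha)=K(x_\alpha(1))$, where $x_\alpha$ is the solution of (1). The $f_i$ are bounded, measurable in $t$, and Lipschitz in $x$ uniformly in $t$. The function $K:\mathbb R^m\to\mathbb R^s$ is Lipschitz with a constant $\ell$. For vectors of weights we put $|\alpha|=\sum|\alpha^i|$. Among the controls with $\sum\alpha^i=1$ we single out the sets

$$S=\{\alpha:\ \alpha^i(t)\ge0\},\qquad G=\{\alpha:\ |\alpha(t)|\le3\},\qquad \mathcal M_y=\{\alpha\in G:\ F(\alpha)=y\}.$$

A control is *ordinary* if all its weights take only the values 0 and 1. The weak-\* topology on $G$ is given by the metric

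$$d_*(\alpha,\beta)=\max_t\Big|\int_0^t(\alpha-\beta)\,d\tau\Big|+\|x_\alpha-x_\beta\|_C .$$

We write $\mathrm{dist}_*$ and $\mathrm{dist}_p$ for distances in this metric and in $L_p$.

For $C^1$ data, the nonlocal Lyusternik estimate (Dmitruk, 2002) says the following. If $\alpha_0\in S$, $F(\alpha_0)=y$ and $F'(\alpha_0)$ is onto, then

$$\mathrm{dist}_\infty(\alpha,\mathcal M_y)\le L\,|F(\alpha)-y| \tag{2}$$

for all $\alpha\in S$ in a weak-\* neighborhood of $\alpha_0$. Since $S$ is weak-\* compact, (2) holds on the whole of $S$ whenever $y\in F(S)$ is a regular value. Sard's theorem would thus give (2) for almost all $y\in F(S)$, but it fails for such operators. So we ask: *what estimate does hold for almost all $y$, uniformly in $\alpha\in S$?* Theorems 2 and 3 give the answer in two cases.

**(A)** $s=1$.

**(B)** $K(x)=x$; the $f_i$ are defined and $C^\infty$ near the compact set $F(S)\times\{1\}\subset\mathbb R^{m+1}$; and the fields $X_i=\partial_t+f_i$, together with their iterated Lie brackets, span $\mathbb R^{m+1}$ at each point of this set.

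The letter $C$ denotes various constants depending only on the system.

In case (B) we work in a small neighborhood of $F(S)\times\{1\}$, where the brackets of length at most some $r$ span the space. Let $d(w,w')$ be the infimum of $\|v\|_1$ over the controls steering $w$ to $w'$ by the equation $\dot w=\sum v^iX_i(w)$. We use two local facts from (Nagel, Stein, Wainger, 1985). First,

$$C^{-1}|w-w'|\le d(w,w')\le C|w-w'|^{1/r}. \tag{3}$$

Second, doubling the radius of a small $d$-ball multiplies its volume by at most $C$.

Identify $y\in\mathbb R^m$ with $(y,1)$ and put $D_\rho(y)=\{y'\in\mathbb R^m: d(y,y')<\rho\}$. These sections of balls also satisfy

$$\operatorname{mes}D_{2\rho}(y)\le C\operatorname{mes}D_\rho(y) \tag{4}$$

for small $\rho$. Indeed, the set swept by $D_\rho(y)$ under the flow of $X_1$ during the times $|\tau|<\rho$ has volume comparable with $\rho\operatorname{mes}D_\rho(y)$. It contains the full ball of radius $\rho/2$ about $(y,1)$ and lies in that of radius $2\rho$.

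**Lemma 1.** In case (B) there are $c\in(0,1)$ and uniformly Lipschitz maps $b_\rho$, defined near $F(S)$ for small $\rho>0$, with the following property. Every $y\in D_{c\rho}(b_\rho(x))$ is reached at time 1 by an ordinary control from the position $x$ at time $1-\rho$.

**Proof.** Take the algebra of polynomials in noncommuting variables $Y_1,\dots,Y_N$, truncated above degree $r$. Let $\Gamma$ be the exponential of the Lie algebra generated by the $Y_i$, and let $\Delta_\rho$ be the automorphism $Y_i\mapsto\rho Y_i$. For a control $v$, let $g(v)\in\Gamma$ be the final value of the solution of $\dot g=g\sum v^iY_i$, $g(0)=1$. Define a linear map $\Phi_w$ by
$$\Phi_w(Y_{i_1}\cdots Y_{i_k})=(X_{i_1}\cdots X_{i_k}\mathrm{id})(w).$$
By repeated use of the Newton–Leibniz formula, the control $\rho v$ steers $w$ to

$$\Phi_w(\Delta_\rho\, g(v))+O(\rho^{r+1}), \tag{5}$$

uniformly for bounded $\|v\|_1$.

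For a bracket generating family of fields, some composition of their flows has full rank at some positive values of the times (Krener, 1974). Apply this on $\Gamma$: a map $\theta\mapsto\exp(\theta_1Y_{i_1})\cdots\exp(\theta_kY_{i_k})$ is a submersion at a point $\theta^0$ with positive components. After a dilation, their sum is 1. Let $g_0$ be the image of $\theta^0$. The map has a continuous, bounded, positive right inverse $\theta(g)$ near $g_0$.

Put $w=(x,1-\rho)$, and let $b_\rho(x)$ be the point reached from $w$ by following $X_{i_1},\dots,X_{i_k}$ for the times $\rho\theta^0$. These maps are uniformly Lipschitz. If $y\in D_{c\rho}(b_\rho(x))$, then a control $\rho v$ with $\|v\|_1<c$ steers $b_\rho(x)$ to $y$. Hence, with $h=g(v)$,

$$(y,1)=\Phi_w(\Delta_\rho(g_0h))+O(\rho^{r+1}).$$

Choose brackets $B_0,\dots,B_m$ of the $Y_i$, of lengths $r_l\le r$, so that the matrix $Q$ with columns $\Phi_w(B_l)$ has $\|Q^{-1}\|\le C$. For $u\in\mathbb R^{m+1}$, $|u|\le c$, put $h_u=\exp\sum u_l\rho^{r-r_l}B_l$. If $c$ is small, $\theta(g_0hh_u)$ is defined. Let $\Psi(u)$ be the point reached from $w$ with the times $\rho\,\theta(g_0hh_u)$. Since

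$$\Delta_\rho(g_0hh_u)=\Delta_\rho(g_0h)+\rho^r\sum u_lB_l+O(\rho^{r+1}),$$

formula (5) gives $\Psi(u)=(y,1)+\rho^rQu+O(\rho^{r+1})$.

For small $\rho$, the continuous map $u\mapsto u-\rho^{-r}Q^{-1}(\Psi(u)-(y,1))$ therefore sends the ball $|u|\le c$ into itself. By Brouwer's theorem, $\Psi(u)=(y,1)$ for some $u$. Since $\dot t=1$ along each $X_i$, this broken trajectory has total duration $\rho$. □

The next theorem plays the role of uniform covering. Its constants do not depend on the set $\mathcal A$.

**Theorem 1.** In cases (A) and (B) there exist $\gamma\in(0,1]$, $C$ and $\hat\delta>0$ with the following property. To every $\mathcal A\subset S$ and $\delta\in(0,\hat\delta)$ one can assign a set $Z(\mathcal A,\delta)\subset\mathbb R^s$, covered by at most $C\delta^{\gamma-s}$ balls of radius $\delta$. If $y\notin Z(\mathcal A,\delta)$ and $|F(\alpha)-y|\le\delta$ for some $\alpha\in\mathcal A$, then there are $\alpha_1,\alpha_2\in\mathcal A$ such that:

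**(R)** for any $\beta_1,\beta_2\in G$ with $\|x_{\beta_l}-x_{\alpha_l}\|_C\le\delta$, $l=1,2$, some $\beta\in\mathcal M_y$ equals $\beta_1$ on $[0,t_1]$, equals $\beta_2$ on $(t_1,t_2]$, and is ordinary on $(t_2,1]$, where $0\le t_1\le t_2\le1$ and $1-t_2\le\delta^\gamma$.

**Proof.** *Case (A).* Let $Z(\mathcal A,\delta)$ consist of the points within $(\ell+1)\delta$ of $\inf F(\mathcal A)$ or of $\sup F(\mathcal A)$. For $y$ as in the statement, there are $\alpha_1,\alpha_2\in\mathcal A$ with $F(\alpha_1)<y-\ell\delta$ and $F(\alpha_2)>y+\ell\delta$. Then $F(\beta_1)<y<F(\beta_2)$. Put $t_2=1$. The value $F(\beta)$ is continuous in $t_1$, so it equals $y$ for some $t_1$.

*Case (B).* Put $\rho_1=\delta^{1/(2r)}$ and $\rho_2=\delta^{1/(4r)}$. For small $\delta$, by (3), Euclidean distances of order $\delta$ correspond to $d$-distances less than $c\rho_1/4$. Let $H$ be the union of the balls

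$$D_{c\rho/2}\big(b_\rho(x_\alpha(1-\rho))\big),\qquad \alpha\in\mathcal A,\quad\rho\in[\rho_1,\rho_2]. \tag{6}$$

Let $Z=Z(\mathcal A,\delta)$ consist of the $y\notin H$ that lie within $\delta$ of a point of $F(\mathcal A)$.

Suppose $y$ belongs to a ball (6) and $\|x_{\beta_1}-x_\alpha\|_C\le\delta$. Then $y\in D_{c\rho}(b_\rho(x_{\beta_1}(1-\rho)))$. Lemma 1 gives (R) with $\alpha_1=\alpha_2=\alpha$ and $t_1=t_2=1-\rho$, for any $\gamma\le1/(4r)$.

It remains to estimate $Z$, which we do by the usual volume argument for porous sets. Denote by $Z^\rho$ its open $\rho$-neighborhood in $(\mathbb R^m,d)$. Fix $\rho\in[\rho_1,\rho_2]$ and a maximal $8\rho$-separated set $\{y_k\}\subset Z$. For each $k$, take $\alpha\in\mathcal A$ with $|F(\alpha)-y_k|\le\delta$, and let $y'_k$ be the center of the corresponding ball (6). Both $F(\alpha)$ and $y'_k$ are within $d$-distance $\rho$ of $(x_\alpha(1-\rho),1-\rho)$. Hence $d(y_k,y'_k)\le3\rho$.

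The balls $D_{c\rho/4}(y'_k)$ are therefore disjoint and lie in $Z^{4\rho}\setminus Z^{c\rho/4}$. The balls $D_{15\rho}(y'_k)$ cover $Z^{4\rho}$. By (4),

$$\operatorname{mes}Z^{c\rho/4}\le(1-C^{-1})\operatorname{mes}Z^{4\rho}.$$

Apply this to $\rho=(c/16)^l\rho_2$, $l=0,1,\dots$, as long as $\rho\ge\rho_1$. The number of steps is of order $\log(1/\delta)$, so $\operatorname{mes}Z^{c\rho_1/4}\le C\delta^\gamma$ for some $\gamma\in(0,1/(4r)]$. This set contains the Euclidean $\delta$-neighborhood of $Z$. Hence a maximal Euclidean $\delta$-separated subset of $Z$ has at most $C\delta^{\gamma-m}$ points. □

## 2. DISTANCE TO ALMOST ALL LEVEL SETS

Logarithms are taken to base 2. We denote by $\log^*a$ the number of times one must apply $\log$ to $a$ to get a number $\le1$. Put $\bar p=\max(p,2)$.

**Lemma 2.** For every $\eta\in(0,1)$ there is a partition of $[0,1]$ into at most $2^{C\eta^{-m-1}}$ measurable cells such that $d_*(\alpha,\beta)\le\eta$ whenever $\alpha,\beta\in G$ have equal integrals over each cell.

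**Proof.** All trajectories lie in one ball. Take an $\eta$-net $\{x_k\}$ of this ball with at most $C\eta^{-m}$ points. Round down $t$ and the components of all $f_i(x_k,t)$ to multiples of $\eta$, and group together the instants with the same result. This gives at most $2^{C\eta^{-m-1}}$ cells.

Each cell lies in an interval $[l\eta,(l+1)\eta)$, and the functions $f_i(x_\alpha(t),t)$ oscillate on it by at most $C\eta$. Hence the integrals of $\alpha-\beta$ and of $\sum(\alpha^i-\beta^i)f_i(x_\alpha,\cdot)$ over any interval $[0,t]$ are $O(\eta)$. Gronwall's inequality gives $d_*(\alpha,\beta)\le C\eta$, and it remains to rescale $\eta$. □

In particular, by splitting the cells, one can approximate any $\alpha\in S$ in the metric $d_*$ by ordinary controls.

**Theorem 2.** In cases (A) and (B) there exist a constant $L$ and a set $Z\subset\mathbb R^s$ of Hausdorff dimension less than $s$ with the following property. For each $y\notin Z$ there is $\delta(y)>0$ such that, if $0<\delta<\delta(y)$, $\alpha\in S$ and $|F(\alpha)-y|\le\delta$, then:

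(a) for every $p\in[1,\infty)$,

$$\mathrm{dist}_p(\alpha,\mathcal M_y)\le L\,(\log^*1/\delta)^{-1/\bar p}; \tag{7}$$

(b) some $\beta\in\mathcal M_y\cap S$ satisfies $\|\beta-\alpha\|_1\le L(\log^*1/\delta)^{-1/2}$, and it can be taken ordinary if $\alpha$ is ordinary;

(c) some ordinary $\beta\in\mathcal M_y$ satisfies

$$d_*(\alpha,\beta)\le L/\log(1/\delta). \tag{8}$$

**Proof.** Suppose that, for $j=1,2,\dots$, we are given a family $\mathcal F_j$ of at most $H_j$ subsets of $S$. Put

$$\delta_j=(2^jH_j)^{-2/\gamma},\qquad Z_j=\bigcup_{\mathcal A\in\mathcal F_j}Z(\mathcal A,\delta_j), \tag{9}$$

the latter for large $j$. The set $Z_j$ is covered by balls of radius $\delta_j$ whose radii, raised to the power $s-\gamma/2$, have sum at most $C2^{-j}$. So the points lying in infinitely many $Z_j$ form a set of dimension at most $s-\gamma/2$.

We will use two sequences of families, and $Z$ is the union of the two resulting sets. Fix $y\notin Z$. Then $y\notin Z_j$ for all large $j$. The indices chosen below tend to infinity as $\delta\to0$, uniformly in $\alpha$, and this determines $\delta(y)$.

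*Assertion (c).* The functions $t\mapsto(x_\alpha(t),\int_0^t\alpha)$ have a common Lipschitz constant and a common initial value. Record their rounded values on a grid, with both the step and the rounding error of order $1/j$. Given one record, there are boundedly many possibilities for the next. Hence $S$ splits into at most $H_j=2^{Cj}$ classes of $d_*$-diameter at most $1/j$. Let $\mathcal F_j$ consist of these classes.

Take the largest $j$ with $\delta\le\delta_j$, so that $1/j\le C/\log(1/\delta)$. Apply Theorem 1, with $\delta_j$, to the class containing $\alpha$. Choose ordinary $\beta_l$ with $d_*(\beta_l,\alpha_l)\le\delta_j$. The control $\beta$ given by (R) is ordinary. Since $d_*(\beta_l,\alpha)\le2/j$ and $1-t_2\le2^{-j}$, Gronwall's inequality gives $d_*(\beta,\alpha)\le C/j$.

*Assertion (a).* We construct nested partitions $\mathcal P_j$ of $[0,1]$, starting with the trivial partition $\mathcal P_1$. Given $\mathcal P_j$, take a uniform $2^{-j}$-net in the set of controls from $S$ that are constant on its cells. Let $\mathcal F_j$ consist of the closed $L_2$-balls in $S$ with centers in this net and radii $l2^{-j}$, $l=1,\dots,2^{j+1}$. We may take $H_j=2^{Cj|\mathcal P_j|}$, where $|\mathcal P_j|$ is the number of cells. Define $\delta_j$ by (9). Let $\mathcal P_{j+1}$ be the common refinement of $\mathcal P_j$ and the partition of Lemma 2 for $\eta=\delta_j/(2+2\ell)$.

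The numbers $E_j=1/\delta_j$ increase, and $\log\log E_{j+1}\le CE_j^{m+1}$. Thus $\log^*E_{j+1}\le\log^*E_j+3$ for large $j$. Let $n$ be the largest integer with $2\delta\le\delta_{2n}$. Then

$$\log^*(1/\delta)\le6n+C. \tag{10}$$

Denote by $\Pi_j$ the averaging over the cells of $\mathcal P_j$. The differences $\Pi_{j+1}\alpha-\Pi_j\alpha$ are mutually orthogonal for the Euclidean scalar product, so the squares of their $L_2$-norms have sum at most $N$. Hence

$$\|\Pi_{j+1}\alpha-\Pi_j\alpha\|_2\le\sqrt{N/n}\qquad\text{for some } j\in[n,2n).$$

It follows that $\Pi_{j+1}\alpha$ belongs to a ball $\mathcal A\in\mathcal F_j$ of radius at most $Cn^{-1/2}$. By Lemma 2,
$$|F(\Pi_{j+1}\alpha)-y|\le\delta_j/2+\delta\le\delta_j .$$
So Theorem 1 provides $\alpha_1,\alpha_2\in\mathcal A$. These controls need not be close to $\alpha$ in norm, and we replace them by

$$\beta_l=\alpha+\Pi_{j+1}(\alpha_l-\alpha),\qquad l=1,2.$$

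We have $|\beta_l-\alpha|\le2$, so $\beta_l\in G$. Also $\Pi_{j+1}\beta_l=\Pi_{j+1}\alpha_l$, whence $d_*(\beta_l,\alpha_l)\le\delta_j$. Finally,

$$\|\beta_l-\alpha\|_2=\|\Pi_{j+1}(\alpha_l-\Pi_{j+1}\alpha)\|_2\le\operatorname{diam}\mathcal A\le Cn^{-1/2}. \tag{11}$$

The control $\beta\in\mathcal M_y$ given by (R) has $1-t_2\le4^{-j}$. Therefore $\|\beta-\alpha\|_2\le Cn^{-1/2}$ and $\|\beta-\alpha\|_\infty\le2$. Hölder's inequality gives $\|\beta-\alpha\|_p\le Cn^{-1/\bar p}$, and (7) follows from (10).

*Assertion (b).* We change only the definition of $\beta_l$. On a cell of $\mathcal P_{j+1}$, let $a$ and $b$ be the mean values of $\alpha$ and $\alpha_l$. Multiply each $\alpha^i$ with $a^i>b^i$ by $b^i/a^i$. At every $t$, share the released weight among the other indices in proportion to $b^i-a^i$. If $\alpha$ is ordinary, release instead the fraction $1-b^i/a^i$ of the set where $\alpha^i=1$, and share the released set in the same proportions.

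Then $\beta_l\in S$ has mean value $b$ on the cell, and $|\beta_l-\alpha|$ has mean value $|a-b|$. So $\|\beta_l-\alpha\|_1=\|\Pi_{j+1}(\alpha_l-\alpha)\|_1\le Cn^{-1/2}$, as in (11), and we conclude by (R). □

In case (A), assertion (b) extends to controls that enter nonlinearly.

**Theorem 2′.** Let $U$ be a compact set in a Euclidean space. Let $f(x,u,t)$ be bounded, measurable in $t$, and Lipschitz in $(x,u)$ uniformly in $t$. For the system $\dot x=f(x,u,t)$, $x(0)=x_0$, $u(t)\in U$, put $F(u)=K(x_u(1))$, where $K$ is scalar and Lipschitz. Then there is $L$ such that, for all $y$ outside a set of dimension less than 1 and all $0<\delta<\delta(y)$, the following holds. If $|F(u)-y|\le\delta$, some control $u'$ with values in $U$ satisfies

$$F(u')=y,\qquad\|u'-u\|_1\le L(\log^*1/\delta)^{-1/2}.$$

**Proof.** The proof of Theorem 1 in case (A) applies without change. Lemma 2 holds for controls with equal *distributions* on each cell, with $2^{C\eta^{-C}}$ cells: one takes a net in the variables $(x,u)$.

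Let $\nu_j^u(t)$ be the distribution of $u$ on the cell of $\mathcal P_j$ containing $t$. Put $W(\nu,\mu)=\int_0^1W_1(\nu(t),\mu(t))\,dt$, where $W_1$ is the Kantorovich distance. Let $\mathcal F_j$ consist of the sets $\{u:W(\nu^u_{j+1},\mu)\le l2^{-j}\}$. Here $l\le C2^j$, and $\mu$ runs over a $2^{-j}$-net of the functions that are constant on the cells of $\mathcal P_j$ and take values in the probability measures on $U$. The number of these sets is at most $H_j$, where $\log H_j=2^{Cj}|\mathcal P_j|$. This bound does not involve $\mathcal P_{j+1}$, so $\delta_j$ and $\mathcal P_{j+1}$ can be defined as before. With the same choice of $n$, we get $\log^*(1/\delta)\le Cn$.

Enclose $U$ in a cube. Let $|\nu-\mu|_k=\sum|\nu(Q)-\mu(Q)|$, summed over its dyadic subcubes $Q$ of generation $k$. Approximating Lipschitz functions by step functions, we obtain
$$W_1(\nu,\mu)\le C\sum_{k\ge1}2^{-k}|\nu-\mu|_k .$$
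Let $e_{jk}\in[0,Ck]$ be the time average of the entropy of the vector $(\nu_j^u(Q))_Q$ for generation $k$. Pinsker's inequality gives

$$\int_0^1|\nu^u_{j+1}-\nu^u_j|_k^2\,dt\le2(e_{jk}-e_{j+1,k}).$$

Hence the mean of $W(\nu^u_{j+1},\nu^u_j)$ over $j\in[n,2n)$ is at most $C\sum_k2^{-k}\sqrt{k/n}\le Cn^{-1/2}$. For one of these $j$, the control $u$ thus lies in a set of $\mathcal F_j$ with $l2^{-j}\le Cn^{-1/2}$. Theorem 1 gives $u_1,u_2$ in this set.

It remains to find controls $u'_l$ with the same distributions as $u_l$ on the cells of $\mathcal P_{j+1}$ and with $\|u'_l-u\|_1\le Cn^{-1/2}$. Approximate $u$, uniformly within $n^{-1/2}$, by a control with finitely many values. On each cell, take an optimal coupling of its distribution with that of $u_l$. On each set of constancy within the cell, define $u_l'$ so that it has the corresponding conditional distribution. Property (R) completes the proof. □

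## 3. AN INTEGRAL FUNCTIONAL WITH MANY WIDE LOCAL MINIMA

We now show that the tower in the proof of Theorem 2 is unavoidable. Put
$$M_1=32,\qquad M_{i+1}=2^{M_i},\qquad \rho_j=32^{-7j}.$$
Let $n$ be a power of 2 and $J=M_n$, so that $\log^*J\ge n$. For a word $q\in\{0,1\}^J$, denote by $q|j$ its first $j$ digits, and put $P(q)=4\sum q_j8^{-j}$. If two words first differ at the place $j$, then $|P(q)-P(q')|>3\cdot8^{-j}$.

The next lemma attaches a curve to each word. Its point is that the tolerance $\rho_j$ needed to protect the first $j$ digits does not depend on $J$.

**Lemma 3.** There are curves $z_q=(\xi_q,\zeta_q,P(q)):[0,1]\to\mathbb C\times\mathbb R\times\mathbb R=\mathbb R^4$, with $|\dot z_q|\le3$ and $|z_q(0)|,|z_q(1)|\le2$, having the following property. Let $1\le j\le J$, let $z$ be a Lipschitz curve, and suppose that for each $t$ a word $q^t$ satisfies $|z(t)-z_{q^t}(t)|\le\rho_j$. If

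$$\|\dot z-\dot z_q\|_{L_p[0,1]}<\tfrac1{32}\,n^{-1/\bar p}\qquad\text{for some } p\in[1,\infty], \tag{12}$$

then $q^t|j=q|j$ for all $t$.

**Proof.** *Construction.* The curves are built in layers $i=1,\dots,n$. In layer $i$ write $M=M_i$. Divide $[0,1]$ into $M$ equal *frames*, each frame into $M^2$ equal *blocks*, and each block into $2M$ equal *segments*. A segment has length $M^{-4}/2$ and is a union of frames of the next layer.

Put $\theta_i=\frac12\max(2^{-i},1/n)$, so that $\sum\theta_i\le1$. Lay off consecutive intervals $T_i$ of lengths $\theta_i$, starting from 0. The ends of $T_i$ are multiples of $2^{-i-1}$, so $T_i$ is a union of frames of layer $i$. Let $\varepsilon_i(t)=1$ on $T_i$ and $\varepsilon_i(t)=\sqrt{\theta_i}$ elsewhere. Then

$$\sum_i\varepsilon_i^2\le2,\qquad\varepsilon_i\ge1/M_i,\qquad\|\varepsilon_i\|_p\ge\theta_i^{1/\bar p}\ge\tfrac12n^{-1/\bar p}. \tag{13}$$

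For $g=1,\dots,\log M$, choose a code $\mathcal C_g:\{0,1\}^{2^g}\to\{0,1\}^{M^2}$ in which distinct words have images differing in at least a quarter of the places. It exists by the greedy choice of (Gilbert, 1952), since a Hamming ball of radius $M^2/4$ occupies a fraction at most $e^{-M^2/8}<2^{-M}$ of the cube.

To the $b$-th block of each frame, the word $q$ assigns a *symbol* $a\in\{0,\dots,M-1\}$. Its $g$-th binary digit is the $b$-th digit of $\mathcal C_g(q|2^g)$. The symbols of layer $i$ depend only on $q|M_i$.

Let $W_0,\dots,W_{M-1}$ be distinct nonconstant Walsh functions on the $2M$ segments of a block. They equal $\pm1$ and have mean zero, and any two differ on exactly $M$ segments. On a block with symbol $a$ put

$$W_{q,i}=W_a,\qquad\zeta_{q,i}(t)=aM^{-2}\tau(t),$$

where $\tau(t)$ is the distance to the ends of the block. Finally, put

$$v_{q,i}=\prod_{l\le i}\big(1+\sqrt{-1}\,\varepsilon_lW_{q,l}\big),\quad\xi_{q,i}(t)=\int_0^tv_{q,i},\quad\xi_q=\xi_{q,n},\quad\zeta_q=\sum_i\zeta_{q,i}.$$

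By (13), $1\le|v_{q,i}|\le e$, so $|\dot z_q|\le3$. The function $\varepsilon_iv_{q,i-1}$ is constant on each block of layer $i$. Hence, on a block with left end $t_0$ and symbol $a$,

$$\xi_{q,i}(t)-\xi_{q,i-1}(t)=\sqrt{-1}\,\varepsilon_iv_{q,i-1}\int_{t_0}^tW_a . \tag{14}$$

In particular, $z_q(0)=(0,0,P(q))$ and $z_q(1)=(1,0,P(q))$. Layer $l$ contributes at most $3M_l^{-3}$ to each of $\xi_q,\zeta_q$. So all layers after the $i$-th together contribute at most $M_i^{-7}$.

*Verification.* Write $z=(\xi,\zeta,\pi)$. The function $\pi$ is continuous, and $2\rho_j<3\cdot8^{-2j}$. Hence the first $\min(2j,J)$ digits of $q^t$ do not depend on $t$. Suppose they first differ from those of $q$ at a place $j'\le j$.

Take the least $i$ with $j'\le M_i=M$, and the least $g\ge1$ with $j'\le2^g$. Then $M\le32^j$, so $\rho_j\le M^{-7}$. Also $2^g\le\min(2j,M)$. Thus the word $\omega=q^t|2^g$ does not depend on $t$ and differs from $q|2^g$. The layers before the $i$-th are the same for $q$ and for all $q^t$.

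In each frame of layer $i$, at least a quarter of the blocks correspond to places where $\mathcal C_g(\omega)$ and $\mathcal C_g(q|2^g)$ differ. Fix such a block, and let $a$ and $a(t)$ be the symbols assigned to it by $q$ and $q^t$. Then $a(t)\ne a$. Discard the two extreme segments. On the rest of the block, $\tau\ge M^{-4}/2$ and

$$\Big|\zeta(t)-\sum_{l<i}\zeta_{q,l}(t)-a(t)M^{-2}\tau(t)\Big|\le2M^{-7}.$$

Different symbols give values of the last term at least $M^{-6}/2>4M^{-7}$ apart. By continuity, $a(t)$ is equal there to a constant $a'\ne a$. Now (14) gives

$$\Big|\xi(t)-\xi_q(t)-\sqrt{-1}\,\varepsilon_iv_{q,i-1}\int_{t_0}^t(W_{a'}-W_a)\Big|\le3M^{-7}.$$

On at least $M-2$ of the remaining segments we have $W_{a'}\ne W_a$. On each of them, the increment of $\xi-\xi_q$ has modulus at least
$$\varepsilon_iM^{-4}-6M^{-7}\ge\varepsilon_iM^{-4}/2 .$$
So the mean value of $|\dot z-\dot z_q|$ is at least $\varepsilon_i$ on such a segment, at least $\varepsilon_i/4$ on the block, and at least $\varepsilon_i/16$ on every frame. By Jensen's inequality and (13), this contradicts (12). □

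Extend each $z_q$ linearly to $[-1,0]$ and $[1,2]$ so that $z_q(-1)=z_q(2)=0$, and by zero beyond. Still $|\dot z_q|\le3$.

**Lemma 4.** Let $k\ge1$ and $h_k=35(k+1)+1$. There is a $C^\infty$ function $\varphi(z,t)\ge0$, vanishing for $t\notin(-1,2)$, such that

$$\int_{-1}^2\varphi(z(t),t)\,dt\ \ge\ \int_{-1}^2\varphi(z_q(t),t)\,dt=\sum_{j=1}^Jq_j2^{-h_kj} \tag{15}$$

for every word $q$ and every curve $z$ with $|\dot z|\le120$ satisfying (12). All derivatives of $\varphi$ are bounded, and its $C^k$-norm is at most a constant $C_k$ *independent of $n$*.

**Proof.** The function $\Lambda(z,t)=\min_q|z-z_q(t)|$ is 4-Lipschitz. Mollify the indicator of $\{\Lambda>\rho_j/4\}$ with radius $\rho_j/20$. This gives $\psi_j\ge0$, equal to 0 where $\Lambda=0$ and to 1 where $\Lambda\ge\rho_j/2$, with $C^k$-norm $O(\rho_j^{-k})$.

Take a smooth 1-periodic function $\chi\ge0$, equal to 0 within $1/5$ of the integers and to 1 within $1/5$ of the half-integers. Modulo 1, the number $8^{j-1}P(q)$ is within $1/14$ of $q_j/2$. Therefore

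$$\chi(8^{j-1}\pi)=q_j\qquad\text{if }\ |\pi-P(q)|\le8^{-j}. \tag{16}$$

Let $\kappa_1(t)\ge0$ be smooth, supported in $(0,1)$, with integral 1. Let $\kappa_2(t)\ge0$ be smooth, supported in $(-1,2)$, and equal to 1 on $[0,1]$. For $z=(\xi,\zeta,\pi)$ put

$$\varphi(z,t)=\sum_{j=1}^J2^{-h_kj}\Big[\kappa_1(t)\,\chi(8^{j-1}\pi)+\frac{500}{\rho_j}\,\kappa_2(t)\,\psi_j(z,t)\Big].$$

The $j$-th term has $C^k$-norm $O(2^{-h_kj}\rho_j^{-k-1})=O(2^{-j})$, with a constant depending only on $k$. The equality in (15) follows from (16).

For the inequality, let $j\le J$ be the largest index such that $\Lambda(z(t),t)\le\rho_j$ on $[0,1]$, with $j=0$ if there is none. By Lemma 3 and (16), the first $j$ terms contribute at least $\sum_{l\le j}q_l2^{-h_kl}$.

If $j<J$, the 123-Lipschitz function $\Lambda(z(t),t)$ exceeds $\rho_{j+1}$ somewhere on $[0,1]$. So $\psi_{j+1}(z(t),t)=1$ on a subinterval of length $\rho_{j+1}/250$. The next term then contributes at least $2\cdot2^{-h_k(j+1)}\ge\sum_{l>j}2^{-h_kl}$. □

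## 4. SHARPNESS FOR SYSTEMS WITH SLIDING MODES

**Theorem 3.** Let $\sigma(\delta)>0$ tend to 0 as $\delta\to0+$. In each of the cases (A) and (B) there exist a system (1) with $C^\infty$ modes and linear $K$, a nonempty open set $\Omega\subset F(S)$, and numbers $\delta_k\to0+$ with the following property. For every $y\in\Omega$ and all large $k$, some $\alpha\in S$ with all $\alpha^i\ge1/20$ satisfies $|F(\alpha)-y|\le\delta_k$ and

$$\mathrm{dist}_p(\alpha,\mathcal M_y)\ge\sigma(\delta_k)(\log^*1/\delta_k)^{-1/\bar p}\quad(1\le p<\infty),\qquad\mathrm{dist}_\infty(\alpha,\mathcal M_y)\ge10^{-4}. \tag{17}$$

The same is true, for another system, with (17) replaced by

$$\mathrm{dist}_*(\alpha,\mathcal M_y)\ge\sigma(\delta_k)/\log(1/\delta_k). \tag{18}$$

**Proof.** We first construct increasing integers $R_k$ and a $C^\infty$ function $\phi(z,t)\ge0$ on $\mathbb R^4\times\mathbb R$. The function will be bounded, with bounded derivatives, and will vanish for $t\notin(0,1)$. Put $\delta_k=2^{1-R_k}$ and $I(z)=\int_0^1\phi(z(t),t)\,dt$. We need the following property.

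**(D)** For each $k$ and each multiple $e\in[0,1)$ of $2^{-R_k}$, there is a curve $z^e$ with $z^e(0)=z^e(1)=0$, $|\dot z^e|\le3$ and $I(z^e)=e$. Moreover, $I(z)\ge e$ for all $z$ with $|\dot z|\le120$ that are *$k$-close* to $z^e$.

The meaning of "$k$-close" is different for (17) and (18).

*Step 1: the functional for (17).* Put $\lambda_k=2^{-k}/(3h_k)$. Divide $[0,1)$ into consecutive groups $k=1,2,\dots$, the $k$-th consisting of $h_k$ intervals of length $3\lambda_k$. Take increasing powers of two $n_k$, to be specified, and put

$$R_0=0,\qquad R_k=R_{k-1}+h_kM_{n_k}.$$

Let $\varphi_k$ be given by Lemma 4 for $k$ and $n=n_k$. On the $l$-th interval of group $k$, with left end $t_0$, put

$$\phi(z,t)=2^{h_k-l-R_{k-1}}\,\lambda_k^{-1}\,\varphi_k(z/\lambda_k,\tau),\qquad\tau=(t-t_0)/\lambda_k-1.$$

On this interval, the loop $\lambda_kz_q(\tau)$ contributes $\sum_jq_j2^{-(R_{k-1}+h_k(j-1)+l)}$ to $I$. Thus group $k$ supplies exactly the binary places $R_{k-1}+1,\dots,R_k$.

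The part of $\phi$ belonging to group $k+1$ has $C^{k+1}$-norm at most $2^{h_{k+1}-R_k}\lambda_{k+1}^{-k-2}C_{k+1}$, whatever $n_{k+1}$ is. Choose the $n_k$ successively, so large that this bound is at most $2^{-k}$ and $\sigma(\delta_k)\le10^{-4}\lambda_k$. Then the sum over the groups converges in every $C^k$-norm.

Let $z^e$ be the concatenation of the loops that spell the digits of $e$, with zero words in the groups after the $k$-th. Call $z$ $k$-close to $z^e$ if

$$\|\dot z-\dot z^e\|_p<\tfrac1{32}\,\lambda_k^{1/p}\,n_k^{-1/\bar p}\qquad\text{for some } p\in[1,\infty]. \tag{19}$$

Since $\lambda_k$ decreases and $n_k$ increases, the rescaled curve then satisfies (12) on every interval of the first $k$ groups. The later groups contribute a nonnegative amount. So Lemma 4 gives (D).

*Step 2: the functional for (18).* Put $R_0=0$ and choose increasing $R_k\ge2$ with $\sigma(\delta_k)\le2^{-k}/80$. Lay off consecutive intervals of lengths

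$$\mu_j=\tfrac14\big(j^{-2}+2^{-k}/R_k\big),\qquad R_{k-1}<j\le R_k .$$

Their total length is less than 1.

Take a smooth $\kappa\ge0$ supported in $(2/5,3/5)$ with integral 1. Take a smooth function $\chi_0(z)\ge0$ of the first real coordinate $z^1$, equal to 0 for $z^1\le0.1$ and to 1 for $z^1\ge0.3$. On the $j$-th interval, with left end $t_0$, put

$$\phi(z,t)=2^{-j}\mu_j^{-1}\kappa(\tau)\chi_0(z/\mu_j),\qquad\tau=(t-t_0)/\mu_j,$$

and put $\phi=0$ elsewhere. Since $\mu_j\ge j^{-2}/4$, the sum converges in every $C^k$-norm.

On this interval, the zero loop contributes 0, and the loop $z^1=\mu_j\min(\tau,1-\tau)$ contributes $2^{-j}$. Both contributions are unchanged by perturbations of size $\mu_j/10$. Hence (D) holds if "$k$-close" means

$$\|z-z^e\|_C<2^{-k}/(40R_k). \tag{20}$$

*Step 3: case (A).* Use ten modes that move $(z,a)\in\mathbb R^4\times\mathbb R$ with speed 40 in the positive and negative coordinate directions. Any velocity $v$ with all $|v_l|\le4$ is realized by the weights $1/10\pm v_l/80\ge1/20$. For $\alpha,\beta\in G$,

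$$|\dot z_\beta|\le120,\qquad|(\dot z_\beta,\dot a_\beta)-(\dot z_\alpha,\dot a_\alpha)|\le40\,|\beta-\alpha|. \tag{21}$$

Add the equation $\dot\eta=\phi(z,t)$, start from the origin, and let $K=\eta$, $\Omega=(0,1)$. For $y\in\Omega$, let $e$ be the least multiple of $2^{-R_k}$ exceeding $y$. For large $k$, $e<1$. Let $\alpha$ realize $z=z^e$, $a=0$. Then $0<F(\alpha)-y\le\delta_k$.

If $z_\beta$ is $k$-close to $z^e$, then $F(\beta)\ge e>y$, so $\beta\notin\mathcal M_y$. Since $\log^*(1/\delta_k)\ge n_k$, relations (19) and (21) give (17). Similarly, (20) gives (18).

*Step 4: case (B).* We work on $[0,4]$. Keep the equations for $(z,a)$, start from the origin, and add

$$\dot b=(\kappa_0(t)+\kappa_3(t))\,a,\qquad\dot\eta=2b\,\phi(z,t-1)+\phi(z,t-2)+\kappa_3(t)\,a^2 .$$

Here $\kappa_0,\kappa_3\ge0$ are smooth and have integral 1 over $[0,4]$. The function $\kappa_0$ is supported in $(3/4,1)$, while $\kappa_3=0$ for $t\le3$ and $\kappa_3=1$ near $t=4$. Cut off the right hand sides outside a ball containing all trajectories of $G$ in its interior.

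Near $t=4$, the fields $X_i$ span the $z$-directions, $\partial_a$, and $X=\partial_t+a\partial_b+a^2\partial_\eta$. We have $[\partial_a,X]=\partial_b+2a\partial_\eta$ and $[\partial_a,[\partial_a,X]]=2\partial_\eta$. So (B) holds.

Let $\Omega$ consist of the points $y=(\hat z,\hat a,\hat b,\hat\eta)$ with

$$|\hat z|<1,\qquad0<\hat a<1,\qquad2<\hat b<3,\qquad0<\hat\eta-2\hat a\hat b+\hat a^2<1.$$

For large $k$ there are multiples $e_1,e_2\in[0,1)$ of $2^{-R_k}$ such that

$$|e_1-\hat a|\le2^{-R_k},\qquad0<2e_1\hat b-e_1^2+e_2-\hat\eta\le2^{-R_k}. \tag{22}$$

Let $\alpha$ realize the following motion. The component $z$ rests on $[0,1]$, traces $z^{e_1}$ on $[1,2]$ and $z^{e_2}$ on $[2,3]$, and then goes linearly to $\hat z$. The component $a$ rises linearly to $\hat b-e_1$ by the time $3/4$ and stays there until $t=1$. It then goes linearly to $e_1$ on $[1,3]$ and stays there. We get

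$$F(\alpha)=(\hat z,\ e_1,\ \hat b,\ 2e_1\hat b-e_1^2+e_2),\qquad|F(\alpha)-y|\le\delta_k .$$

Take $\beta\in G$. For the functional of Step 1, suppose that $40\|\beta-\alpha\|_{L_p[0,4]}$ is less than the right side of (19). For that of Step 2, suppose that $\|x_\beta-x_\alpha\|_C$ is less than the right side of (20). In both situations (D) applies on $[1,2]$ and on $[2,3]$. Moreover, $b_\beta$ is equal on $[1,3]$ to a constant $b_1$ within 1 of $\hat b-e_1>1$, so $b_1>0$. Using $a^2\ge2e_1a-e_1^2$, we obtain

$$\eta_\beta(4)\ge2b_1e_1+e_2+\int_3^4\kappa_3\,(2e_1a_\beta-e_1^2)\,dt=2e_1b_\beta(4)-e_1^2+e_2 .$$

By (22), the equality $b_\beta(4)=\hat b$ forces $\eta_\beta(4)>\hat\eta$. Hence $\beta\notin\mathcal M_y$. Compressing the time interval to $[0,1]$ decreases $L_p$-distances by a factor at most 4 and preserves uniform distances between trajectories. This gives (17) and (18).

In both cases $\Omega\subset F(S)$, because $F(S)$ is closed. □

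In the examples satisfying (17), estimate (2) fails at every level in $\Omega$. All these levels are therefore critical values, and yet (7) and (8) hold at almost all of them.

The system treated in (Dmitruk, 2002) also contains controls $u^i$ subject to mixed constraints $g(x,u^i,t)=0$. Near a solution along which $g'_u$ has uniformly full rank, the implicit function theorem expresses the $u^i$ through $(x,t)$ and free parameters. With a fixed initial state, freezing these parameters gives (1), and keeping them gives a system of the type in Theorem 2′. We have not treated a variable initial state or general constraints with $s\ge2$. The examples depend on $\sigma$ and are not analytic, so analytic systems may admit better moduli.

The estimate (2) and its use for approximating sliding modes were developed further in (Dmitruk, 2005, 2007), again under a regularity hypothesis. Related results on the absence of an infimum gap assume normality of the examined process, of first or higher order (Palladino, Vinter, 2014; Motta, Palladino, Rampazzo, 2026). Sard theorems giving regularity at almost all levels are known for stratifiable maps (Ioffe, 2008), and for polynomial maps on sets well approximated by finite-dimensional subspaces (Lerario, Rizzi, Tiberio, 2024). The results of (Rifford, Trélat, 2005) and (Barilari, Boarotto, 2016) concern minimizers and dense sets of endpoints. Sard's theorem was disproved for smooth bracket generating systems in (Lerario, Rizzi, Tiberio, 2026); see also (Wang, Zelenko, 2026). We know of no earlier quantitative estimate, uniform over all controls, that survives this failure.

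Several ideas in the proofs are borrowed. Producing binary digits of a critical value one at a time goes back to (Kupka, 1965). It was realized by loops in (Lerario, Rizzi, Tiberio, 2026), and Step 2 is a variant of that construction. The choice of the partition in Theorem 2 is the energy increment argument of (Szemerédi, 1978), where a tower was shown to be necessary in (Gowers, 1997). The exponent $\bar p$ is the martingale cotype of $L_p$, $1<p<\infty$ (Pisier, 1975). Complex products like those in Lemma 3 appear in (Salem, Zygmund, 1947).
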